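\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\T}{T_\star}
\newcommand{\otil}{\widetilde{O}}
\newcommand{\tM}{\widetilde{M}}
\newcommand{\tS}{\widetilde{\calS}}
\newcommand{\tG}{\widetilde{\Gamma}}
\newcommand{\tD}{\widetilde{\Delta}}
\newcommand{\tq}{\widetilde{q}}
\newcommand{\hatc}{\widehat{c}}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\sumk}{\sum_{k=1}^K}
\DeclareMathOperator*{\argmin}{argmin}

\title{Minimax Regret for Adversarial Stochastic Shortest Path\\
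with Bandit Feedback and Any Number of Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider stochastic shortest path with adversarial costs, known transition
and bandit feedback. The best known regret bound, due to Chen, Luo and Wei
(2021), is $\otil(\sqrt{D\T SAK})$ for $S$ states, $A$ actions, $K$ episodes,
diameter $D$, and an optimal policy with expected hitting time $\T$. It is
usually quoted as the minimax rate, but the matching lower bound covers only
$A=O(1)$. We show that the product $\T A$ can be replaced by the sum $\T+A$:
for $\T\ge D$, the minimax regret is
$\widetilde\Theta\big(\min\{DK,\sqrt{D(\T+A)SK}\}\big)$.
This gains a factor of order $\sqrt{\min\{\T,A\}}$. We also determine the rate
for $\T<D$. Our algorithm is efficient, and its guarantee holds with high
probability against adaptive adversaries for every $K$. It runs Online Mirror
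Descent on an MDP augmented with an approximate step counter, using a
regularizer that charges the hitting time once per state instead of once per
state-action pair.
\end{abstract}

\section{Introduction}

In the stochastic shortest path (SSP) problem, a learner steers a Markov
Decision Process (MDP) from an initial state to a goal state and pays for each
step along the way. The task is repeated for $K$ episodes, and an adversary may
change the costs from one episode to the next. The learner's regret is the
amount by which her total cost exceeds that of the best fixed policy. Under
bandit feedback, she sees only the costs of the state-action pairs she visits.

For known transition, \citet{clw21} obtain regret $\otil(\sqrt{D\T K})$ with
full information and $\otil(\sqrt{D\T SAK})$ with bandit feedback. Here $D$ is
the diameter, $\T$ the expected hitting time of the optimal policy, $S$ the
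number of states, and $A$ the average number of actions per state. To our
knowledge the bandit bound has not been improved, and it is described as
minimax optimal both there and in later work \citep{cl21,johnson25}. However,
the lower bound behind this description \citep[Theorem~10]{clw21} is stated and
proved for $A=O(1)$.

In this work, we show that the rate is different once $A$ is allowed to grow.
Let $T$ be a known upper bound on $\T$, which the earlier bandit algorithms also
require, and let $D_0=\min\{D,T\}$. Our results are as follows (see also
Table~\ref{tab:summary}).
\begin{itemize}
\item Algorithm~\ref{alg:main} has regret
\[
\otil\Big(\sqrt{(DT+D_0A)\,SK\ln(1/\delta)}+(SA+D)\ln(1/\delta)\Big)
\]
with probability $1-\delta$ against any adaptive adversary
(Theorem~\ref{thm:upper}). The earlier bandit guarantees need an upper bound on
$T_{\max}$, the largest hitting time of the optimal policy over all starting
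states, and apply only when $K\gtrsim SA(T_{\max}+D)^2$. Ours has neither
requirement.
\item For all $S,A,D,T\ge2$ and $K\ge1$, every learner suffers expected regret
\[
\Omega\Big(\min\big\{D_0K,\ \sqrt{DTSK}+\sqrt{D_0SAK}\big\}\Big)
\]
on some instance (Theorem~\ref{thm:lower}). This expression is the minimax
regret, up to logarithmic factors, throughout this parameter range
(Corollary~\ref{cor:minimax}).
\end{itemize}
In particular, having $T$ actions per state is only logarithmically harder than
having two.

\begin{table}[t]
\centering
\caption{Bandit feedback and known transition, for $T\ge\max\{\T,D\}$.
Logarithmic factors are omitted.}
\label{tab:summary}
\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
 & \textbf{This work} & \citet{clw21}\\ \hline
Expected regret & $\min\{DK,\sqrt{D(T+A)SK}\}$ & $\sqrt{DTSAK}$\\
Matching lower bound & all $A\ge2$ & $A=O(1)$\\
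Upper bound holds for & all $K$ & $K\gtrsim SA(T_{\max}+D)^2$\\
Prior knowledge & bound on $\T$ & bounds on $\T$ and $T_{\max}$\\
Variables per update & $SA$ & $SA(T_{\max}+D)$\\ \hline
\end{tabular}
\end{table}

\paragraph{Techniques}
The hitting time enters the bandit problem through repetition. A learner who
takes the same action in the same state many times in one episode pays many
times for a single observation. Our starting point is that this cannot happen
to all actions of a state at once. If a stationary policy $\pi$ runs for about
$h$ more steps, then an action $a$ just taken at $s$ is repeated there at most
about $h\,\pi(a|s)$ times, and these numbers sum to $h$ over the actions.

We need two tools to use this fact within Online Mirror Descent (OMD). The
first is a reduction that tracks time with the approximate counter of
\citet{morris78}. It has logarithmically many layers, and the policy is
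stationary within each. The second is a regularizer that adds to the usual
log-barrier one term per state, the negative logarithm of an $\ell_p$
quasi-norm with $p$ slightly below one. The log-barrier controls first visits
and yields $\sqrt{D_0SAK}$. The added term controls repeated visits and yields
$\sqrt{DTSK}$.

\paragraph{Related work}
Planning in SSP is classical \citep{bt91}. Regret under fixed or stochastic
costs is studied by \citet{tarbouriech20} and \citet{cohen20,cohen21}, among
others. Adversarial costs were introduced by \citet{rm20}. Following
\citet{clw21}, unknown transition is treated by \citet{cl21} and \citet{clr22},
and sparse costs with full information by \citet{johnson25}. For loop-free
MDPs, the minimax rate is given by \citet{zn13} when the transition is known,
and recently by \citet{lt26} and \citet{zhang26} when it is unknown. No state
is revisited in that model, so the question studied here does not arise.

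Several of our ingredients come from earlier work. From \citet{clw21} we take
the switch to a fast policy, the positive bias proportional to elapsed time,
and the bound $D\T K$ on the time-weighted cost of the optimal policy. Our
reduction is a variant of the stacked discounted approximation of
\citet{clr22}. Their layers all have expected length $2T_{\max}$, while ours
double in length. The log-barrier is a standard route to small-loss bounds
\citep{foster16}. Treating groups of arms differently from the arms within a
group appears in work on feedback graphs \citep{llz20,ek21}, as does the use of
a Tsallis exponent close to one \citep{zl19}. Finally, \citet{llwz20} obtain
high-probability bounds by cancelling estimation error against negative regret.
We generate that negative term with a bias, following \citet{foster20} and
\citet{zl22}.

\section{Preliminaries}\label{sec:prelim}

We use the model of \citet{clw21}. The learner knows an MDP
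$M=(\calS,s_0,g,\calA,P)$ with finite state space $\calS$, initial state $s_0$,
goal $g\notin\calS$, finite action sets $\calA_s$, and transition function $P$.
Let $\Gamma=\{(s,a):s\in\calS,\ a\in\calA_s\}$, $S=|\calS|$ and $A=|\Gamma|/S$.

Before episode $k\in\{1,\dots,K\}$, the adversary picks $c_k:\Gamma\to[0,1]$,
possibly depending on all earlier episodes. The learner starts at $s_k^1=s_0$,
takes actions $a_k^i$, and moves to $s_k^{i+1}\sim P(\cdot|s_k^i,a_k^i)$ until
she arrives at $g$, after $I_k$ steps. She then observes $c_k(s_k^i,a_k^i)$ for
$i\le I_k$.

\paragraph{Proper policies and related concepts}
A stationary policy $\pi$ is proper if it reaches $g$ almost surely from every
state. We assume that the set $\Pi$ of deterministic proper policies is
nonempty. Let $T^\pi(s)$ and $J_k^\pi(s)$ be the expected number of steps and
the expected cost under $c_k$ when $\pi$ is started at $s$. The fast policy
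$\pi^f\in\Pi$ minimizes $T^\pi(s)$ for all $s$, and the diameter is
$\max_sT^{\pi^f}(s)$. Throughout, $D\ge1$ is the diameter or any upper bound on
it.

\paragraph{Learning objective}
The regret is
\[
R_K=\sumk\sum_{i=1}^{I_k}c_k(s_k^i,a_k^i)-\sumk J_k^{\pi^\star}(s_0),
\]
where $\pi^\star$ minimizes $\sum_kJ_k^\pi(s)$ over $\Pi$ for all $s$
simultaneously.\footnote{Such a policy exists when all costs are positive
\citep{bt91}. In general, add $\varepsilon$ to all costs and let
$\varepsilon\to0$ along a sequence on which the minimizer is constant.}
We write $\T=T^{\pi^\star}(s_0)$. Comparing $\pi^\star$ with $\pi^f$ and using
$c_k\le1$ gives
\begin{equation}\label{eq:opt}
\sumk J_k^{\pi^\star}(s)\le DK\quad\text{for all }s,
\qquad
\sumk J_k^{\pi^\star}(s_0)\le\min\{D,\T\}K.
\end{equation}

\paragraph{Occupancy measure}
The occupancy measure $q_\pi(s,a)$ is the expected number of visits of $\pi$ to
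$(s,a)$ in an episode. For any vector $q$ indexed by state-action pairs we put
$q(s)=\sum_aq(s,a)$. Thus $J_k^\pi(s_0)=\inner{q_\pi}{c_k}$ and
$T^\pi(s_0)=\sum_sq_\pi(s)$.

\paragraph{Other notations}
The $\sigma$-algebra $\calF_k$ contains everything up to the start of episode
$k$, including $c_k$, and $\E_k=\E[\cdot|\calF_k]$. The Bregman divergence is
$D_\psi(u,v)=\psi(u)-\psi(v)-\inner{\nabla\psi(v)}{u-v}$. Products and
inequalities of vectors are coordinatewise, and $(y)_+=\max\{y,0\}$. The symbols
$\otil$ and $\widetilde\Theta$ hide powers of $\ln(SADTK)$.

\section{A Reduction with an Approximate Counter}\label{sec:reduction}

\citet{clw21} control variance by attaching the exact time step to the state.
The resulting policies may change at every step, whereas our bound on repeated
visits relies on stationarity. We therefore attach a counter that changes
rarely and equals the time step in expectation.

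\begin{definition}\label{def:reduction}
Let $H\ge1$ be a power of two. The MDP $\tM$ has states $x=(s,h)$ with
$s\in\calS$ and $h\in\{1,2,4,\dots,H\}$, and starts at $x_0=(s_0,1)$. When
$a\in\calA_s$ is taken at $(s,h)$, we draw $s'\sim P(\cdot|s,a)$ and,
independently, set $h'=2h$ with probability $1/h$ and $h'=h$ otherwise. The
process stops if $s'=g$ or $h'=2H$, and otherwise moves to $(s',h')$. We keep
only the set $\tS$ of states reachable from $x_0$ under some policy. Let $\tG$
be the set of their state-action pairs, and let $n=|\tG|$.
\end{definition}

For $x=(s,h)$, we say that $x$ is in layer $h$, and write $h(x)=h$ and
$c_k(x,a)=c_k(s,a)$. From any state and under any policy, the expected time
spent in layer $h$ is at most $h$. Hence $\tM$ stops within $2H$ steps in
expectation. With $\widetilde P$ the transition function of $\tM$, let
\[
\tD=\Big\{q\in\mathbb{R}_{\ge0}^{\tG}:\
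q(x)=\Ind\{x=x_0\}+\sum_{(x',a')\in\tG}\widetilde P(x|x',a')\,q(x',a')
\ \text{ for all }x\in\tS\Big\}.
\]
This is exactly the set of occupancy measures of stationary policies in $\tM$.
Indeed, $q\in\tD$ is the occupancy measure of $\pi_q(a|x)=q(x,a)/q(x)$ (defined
arbitrarily where $q(x)=0$), since the flow equations of a transient chain have
a unique solution. In particular, $\|q\|_1\le2H$ on $\tD$.

To \emph{execute} $q\in\tD$ in $M$, the learner simulates the counter and
follows $\pi_q$. If the counter reaches $2H$ before she is at the goal, she
finishes the episode with $\pi^f$. In episode $k$, let $N_k(x,a)$ count the
visits to $(x,a)$ in the first phase, and let $F_k$ count the steps in the
second. The cost of the episode is at most $\inner{N_k}{c_k}+F_k$.

The first lemma shows that the counter is as good as an exact clock for the
optimal policy.

\begin{lemma}\label{lem:comparator}
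Let $\tq^\star\in\tD$ be the occupancy measure of the policy that plays
$\pi^\star(s)$ at every $(s,h)$. Then
\[
\|\tq^\star\|_1\le\T,\qquad
\inner{\tq^\star}{c_k}\le J_k^{\pi^\star}(s_0),\qquad
\sumk\sum_{(x,a)}h(x)\,\tq^\star(x,a)\,c_k(x,a)\le D\T K.
\]
\end{lemma}

The second lemma is the reason the rate improves. The scale of $N_k(x,a)$ is not
the layer length $h(x)$, but one plus the share of it that goes to action $a$.

\begin{lemma}\label{lem:visits}
Suppose an $\calF_k$-measurable $q_k\in\tD$ is executed in episode $k$. Let
$\pi_k=\pi_{q_k}$ and $m_k(x,a)=1+h(x)\pi_k(a|x)$. Then $q_k(x,a)\le m_k(x,a)$,
and for $0\le t<1/m_k(x,a)$,
\[
\E_k\big[e^{tN_k(x,a)}\big]\le1+\frac{t\,q_k(x,a)}{1-t\,m_k(x,a)}.
\]
\end{lemma}

Finally, the second phase is paid for by a known cost on the last layer,
\begin{equation}\label{eq:xi}
\xi(x,a)=\frac{2D}{H}\,\Ind\{h(x)=H\}.
\end{equation}
Since layer $H$ has mass at most $H$, we have $\inner{q}{\xi}\le2D$ on $\tD$.

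\begin{lemma}\label{lem:fast}
Suppose an $\calF_k$-measurable $q_k\in\tD$ is executed in each episode $k$. For
any $\iota>0$, with probability at least $1-e^{-\iota}$,
$\sum_kF_k\le\sum_k\inner{q_k}{\xi}+2D\iota$.
\end{lemma}

Under $\xi$, the optimal policy pays at most $2D\T K/H$ in total. This is
affordable when $H$ is about $\sqrt{DTK/S}$, whatever the value of $T_{\max}$.

\section{Minimax Regret for the Bandit Feedback Setting}\label{sec:bandit}

We run OMD over $\tD$ with the unbiased estimator
$\hatc_k(x,a)=N_k(x,a)c_k(x,a)/q_k(x,a)$. There are two learning rates. Up to
logarithms, they are $\eta\approx\sqrt{SA/(D_0K)}$ for state-action pairs and
$\lambda\approx\sqrt{S/(DTK)}$ for states. The design rests on the inequality
\begin{equation}\label{eq:split}
m_k(x,a)=1+h(x)\pi_k(a|x)\ \le\
\underbrace{\big(\eta+\lambda h(x)\big)}_{\gamma(x)}\cdot
\underbrace{\Big(\frac1\eta+\frac{\pi_k(a|x)}{\lambda}\Big)}_{w_k(x,a)}.
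\end{equation}
We match the factor $w_k$ with the curvature of the regularizer, and the factor
$\gamma$ with a bias.

\paragraph{A regularizer that pays once per state}
We want a relative decrease in $q_k(x,a)$ to be penalized with weight
$w_k(x,a)$. A log-barrier on each pair supplies the weight $1/\eta$. Supplying
$\pi_k(a|x)/\lambda$ in the same way would add about $SA/\lambda$ to the regret
and bring back the product $TA$. Instead, for a logarithmic factor
$\Lambda\ge2$, we apply to each vector $q(x,\cdot)$ the function
\begin{equation}\label{eq:phi}
\varphi(v)=-6\Lambda\ln\sum_av(a)^p,\qquad p=1-\frac1\Lambda.
\end{equation}
It has the required curvature, and its range is only polylogarithmic.

\begin{lemma}\label{lem:phi}
Let $v,v'$ be positive vectors with at most $e^\Lambda$ coordinates. Then
\[
D_\varphi(v',v)\ge\frac12\sum_a\frac{v(a)}{\|v\|_1}
\Big(1-\frac{v'(a)}{v(a)}\Big)_+^2.
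\]
In particular, $\varphi$ is convex. If $v'\le e^\Lambda v$, then
$\varphi(v)-\varphi(v')\le6\Lambda^2$.
\end{lemma}

With a further logarithmic factor $\iota$, our regularizer is
\begin{equation}\label{eq:psi}
\psi(q)=\frac{12\iota}{\eta}\sum_{(x,a)\in\tG}\ln\frac1{q(x,a)}
+\frac{6\iota}{\lambda}\sum_{x\in\tS}
\Big(\ln\frac1{q(x)}+\varphi\big(q(x,\cdot)\big)\Big).
\end{equation}

\paragraph{Positive and negative bias}
By \eqref{eq:split}, the stability term of OMD is at most
$\inner{q_k}{\gamma\hatc_k}$ with high probability. Feeding $(1+\gamma)\hatc_k$
to OMD cancels it. By Lemma~\ref{lem:comparator}, this inflates the cost of the
optimal policy by at most $\eta D_0K+\lambda DTK$ when $\T\le T$.

We must also prevent $\hatc_k$ from overestimating the cost of the optimal
policy. By \eqref{eq:split} again, the additive error at $(x,a)$ is governed by
the largest value of
\[
\frac{w_k(x,a)}{q_k(x,a)}=\frac1{\eta\,q_k(x,a)}+\frac1{\lambda\,q_k(x)}.
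\]
We cancel it with a negative bias $b_k$ that tracks the running maxima of the
two terms. The second term does not depend on $a$, so it too is paid for once
per state. Algorithm~\ref{alg:main} puts these pieces together. After $n$ linear
programs to set up $\Omega$, each update is a convex program in $n=\otil(SA)$
variables.

\begin{algorithm}[t]
\caption{OMD with an Approximate Counter and a State-wise Regularizer}
\label{alg:main}
\textbf{Input:} hitting time parameter $T\ge1$, confidence level
$\delta\in(0,1)$.

\textbf{Parameters:} $D_0=\min\{D,T\}$, $\Lambda=2\ln(3SADTK)$,
$\iota=2\Lambda+\ln(4/\delta)$,
\[
\eta=\min\Big\{\frac14,\sqrt{\frac{SA\Lambda^2\iota}{D_0K}}\Big\},\qquad
\lambda=\min\Big\{\frac14,\sqrt{\frac{S\Lambda^3\iota}{DTK}}\Big\},
\]
and $H$ the largest power of two with $H\le1/(4\lambda)$.

\textbf{Define:} $\gamma(x)=\eta+\lambda h(x)$, $\xi$ by \eqref{eq:xi}, $\psi$ by
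\eqref{eq:psi}, and
\[
\Omega=\Big\{q\in\tD:\ q(x,a)\ge\frac1{nK}\max_{q'\in\tD}q'(x,a)
\ \text{ for all }(x,a)\in\tG\Big\}.
\]

\textbf{Initialization:} $q_1=\argmin_{q\in\Omega}\psi(q)$, $\rho_0=0$, $V_0=0$.

\textbf{For} $k=1,\dots,K$:
\begin{enumerate}
\item Execute $q_k$ and set $\hatc_k(x,a)=N_k(x,a)c_k(x,a)/q_k(x,a)$.
\item For every state or pair $y\in\tS\cup\tG$, set
$\rho_k(y)=\max\{\rho_{k-1}(y),1/q_k(y)\}$.
\item Set $V_k(x,a)=\rho_k(x,a)/\eta+\rho_k(x)/\lambda$ and
$b_k=3\iota(V_k-V_{k-1})$.
\item Set $\ell_k=(1+\gamma)\hatc_k+\xi-b_k$ and
$q_{k+1}=\argmin_{q\in\Omega}\inner{q}{\ell_k}+D_\psi(q,q_k)$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For every $K\ge1$ and every adaptive adversary, with probability at least
$1-\delta$, Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:explicit}
R_K\le\frac{21SA\Lambda^2\iota}{\eta}+4\eta\min\{D,\T\}K
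+\frac{45S\Lambda^3\iota}{\lambda}+20\lambda D\T K+3D\iota.
\end{equation}
On this event, if $\T\le T$, then
\[
R_K=O\Big(\sqrt{DTSK\Lambda^3\iota}+\sqrt{D_0SAK\Lambda^2\iota}
+(SA\Lambda^3+D)\iota\Big).
\]
\end{theorem}

Taking $T=\T$ gives the leading term $\otil(\sqrt{D(\T+A)SK\ln(1/\delta)})$, in
place of $\otil(\sqrt{D\T SAK\ln(1/\delta)})$ in \citet[Theorem~11]{clw21}. Under
the condition on $K$ in that theorem, our additive term is absorbed by the
leading one. Note also that \eqref{eq:explicit} does not assume $\T\le T$. If
$T$ turns out to be too small, the bound grows by a factor of at most $\T/T$.

\paragraph{Lower bound}
Both leading terms are necessary, for any number of actions.

\begin{theorem}\label{thm:lower}
Let $S,A\ge2$ and $K\ge1$ be integers, let $D,T\ge2$, and put
$D_0=\min\{D,T\}$. There is an MDP with $S$ states, exactly $A$ actions in each
state, diameter at most $D$, and $T^\pi(s_0)\le T$ for every policy $\pi$, with
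the following property. For every learner with bandit feedback, some fixed cost
sequence forces
\[
\E[R_K]\ge\frac1{200}\min\Big\{D_0K,\ \sqrt{DTSK}+\sqrt{D_0SAK}\Big\}.
\]
\end{theorem}

The proof sends the learner at random to one of $S-1$ independent one-state
problems. For the term $\sqrt{DTSK}$, she must decide whether a slow action with
rare costs beats a fast action, a device adapted from \citet{clw21}. For the
term $\sqrt{D_0SAK}$, she must find the cheapest of $A$ fast actions, and we
follow the multi-armed bandit argument of \citet{auer02}.

Let $\mathfrak R(S,A,D,T,K)=\sup_M\inf_{\rm learner}\sup_{\rm adversary}\E[R_K]$.
Here $M$ has $S$ states, $SA$ state-action pairs and diameter at most $D$, and
the adversary must ensure $\T\le T$.

\begin{corollary}\label{cor:minimax}
For all parameters as in Theorem~\ref{thm:lower}, and for either oblivious or
adaptive adversaries,
\[
\mathfrak R(S,A,D,T,K)=\widetilde\Theta\Big(\min\Big\{D_0K,\
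\sqrt{DTSK}+\sqrt{D_0SAK}\Big\}\Big).
\]
For $T\ge D$, this is $\widetilde\Theta\big(\min\{DK,\sqrt{D(T+A)SK}\}\big)$.
\end{corollary}

\section{Conclusion}

We have determined the minimax regret of adversarial SSP with known transition
and bandit feedback, up to logarithmic factors, for any number of actions and
episodes. The hitting time and the number of actions contribute additively.

We have not tried to optimize the logarithmic factors, and their exact order is
left open. Our optimal tuning also uses an upper bound on $\T$, as in earlier
work. Finally, the bandit lower bound for unknown transition in \citet{cl21}
takes its term $\sqrt{D\T SAK}$ from the known-transition problem. By
Theorem~\ref{thm:upper}, that derivation cannot extend to large $A$.

\appendix

\section{Omitted details for Section~\ref{sec:reduction}}

\subsection{Proof of Lemma~\ref{lem:comparator}}

Fix the cost sequence, and hence $\pi^\star$. Let $(s^i,a^i)_{i\le I}$ be a
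trajectory of $\pi^\star$ in $M$. Let $h^1=1,h^2,\dots$ be an independent copy of
the counter that is never stopped. Since $\E[h^{i+1}|h^i]=h^i+1$, we have
$\E[h^i]=i$. The counter is nondecreasing, so for $h\le H$,
\[
\tq^\star((s,h),a)=\E\Big[\sum_{i=1}^I\Ind\{s^i=s,\ a^i=a,\ h^i=h\}\Big].
\]
Summing over $h$ gives at most $q_{\pi^\star}(s,a)$, which proves the first two
claims. By independence and the Markov property,
\begin{align*}
\sum_{(x,a)}h(x)\tq^\star(x,a)c_k(x,a)
&\le\E\Big[\sum_{i=1}^Ih^ic_k(s^i,a^i)\Big]
=\E\Big[\sum_{i=1}^Ii\,c_k(s^i,a^i)\Big]\\
&=\E\Big[\sum_{j=1}^I\sum_{i=j}^Ic_k(s^i,a^i)\Big]
=\sum_sq_{\pi^\star}(s)J_k^{\pi^\star}(s).
\end{align*}
Now sum over $k$, and use \eqref{eq:opt} and $\sum_sq_{\pi^\star}(s)=\T$. \qed

\subsection{Proof of Lemma~\ref{lem:visits}}

Given $\calF_k$, the state-action pairs of the first phase form a Markov chain.
Start this chain at any pair, and let $h=h(x)$. It either never visits $(x,a)$
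or visits it a first time. The probability that the counter still equals $h$
after $j\ge1$ further steps is at most $(1-1/h)^j$. If the state at that time is
$x$, then action $a$ is drawn afresh with probability $\pi_k(a|x)$. So from every
starting pair, the expected number of visits to $(x,a)$ is at most
\[
1+\pi_k(a|x)\sum_{j\ge1}(1-1/h)^j=1+(h-1)\pi_k(a|x)\le m_k(x,a).
\]
Since $\E_k[N_k(x,a)]=q_k(x,a)$, this gives the first claim, and
Lemma~\ref{lem:kac} gives the second. \qed

\subsection{Proof of Lemma~\ref{lem:fast}}

Each step in layer $H$ doubles the counter with probability $1/H$. So given
$\calF_k$, the second phase occurs with probability at most
$\frac1H\sum_{x:h(x)=H}q_k(x)=\inner{q_k}{\xi}/(2D)$. Wherever this phase starts,
Lemma~\ref{lem:kac} with $m=D$ and $t=1/(2D)$ bounds the conditional expectation
of $e^{F_k/(2D)}$ by $2$. Therefore
\[
\E_k\big[e^{F_k/(2D)}\big]\le1+\frac{\inner{q_k}{\xi}}{2D}
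\le\exp\Big(\frac{\inner{q_k}{\xi}}{2D}\Big).
\]
Apply Lemma~\ref{lem:super} to $X_k=(F_k-\inner{q_k}{\xi})/(2D)$. \qed

\section{Omitted details for Section~\ref{sec:bandit}}

\subsection{Proof of Lemma~\ref{lem:phi}}

Put $\pi(a)=v(a)/\|v\|_1$, $r(a)=v'(a)/v(a)$ and
$\omega(a)=\pi(a)^p/\sum_{a'}\pi(a')^p$. By direct computation and
$\ln y\le y-1$,
\[
\frac{D_\varphi(v',v)}{6\Lambda}
=-\ln\sum_a\omega(a)r(a)^p+p\sum_a\omega(a)(r(a)-1)
\ge\sum_a\omega(a)G(r(a)),
\]
where $G(r)=1-r^p+p(r-1)$. We have $G(1)=G'(1)=0$. The second derivative
$G''(r)=p(1-p)r^{p-2}$ is positive, and is at least $1/(2\Lambda)$ on $(0,1]$
because $p\ge1/2$. Hence $G(r)\ge(1-r)_+^2/(4\Lambda)$ for all $r>0$.

By concavity, $\sum_a\pi(a)^p\le(e^\Lambda)^{1-p}=e$. Also $\pi(a)^p\ge\pi(a)$, so
$\omega(a)\ge\pi(a)/e$. The first claim follows since $6/(4e)\ge1/2$. A
differentiable function with nonnegative Bregman divergence is convex. Finally,
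$v'\le e^\Lambda v$ implies $\sum_av'(a)^p\le e^\Lambda\sum_av(a)^p$, which is the
last claim. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

We first record some consequences of the parameter choices. We have
$\Lambda\ge2$, $\iota\ge4$, $\gamma(x)\le1/2$, and
$1/(8\lambda)<H\le1/(4\lambda)\le\sqrt{DTK}$. The number of layers is
$1+\log_2H\le\min\{H,\Lambda\}$. Thus
\begin{equation}\label{eq:sizes}
|\tS|\le S\Lambda,\qquad n\le SA\Lambda,\qquad nK\le e^\Lambda,
\qquad|\calA_s|\le e^\Lambda.
\end{equation}
For each $(x,a)\in\tG$, choose a maximizer of $q(x,a)$ over $\tD$. The maximum is
positive because $x$ is reachable. Let $\bar q$ be the average of these $n$
maximizers. Then
\begin{equation}\label{eq:u}
u^\star=\Big(1-\frac1K\Big)\tq^\star+\frac1K\bar q\ \in\ \Omega.
\end{equation}
So $\Omega$ is a nonempty compact convex set of positive vectors, and by its
definition,
\begin{equation}\label{eq:ratio}
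q\le nK\,q'\qquad\text{for all }q,q'\in\Omega.
\end{equation}

The theorem follows from two lemmas, which we prove afterwards. The first
concerns the learner, and the second the comparator.

\begin{lemma}\label{lem:omd}
With probability at least $1-2nKe^{-\iota}$, for all $u\in\Omega$,
\[
\sumk\big(\inner{N_k}{c_k}+\inner{q_k}{\xi}\big)
\le\sumk\inner{u}{\ell_k}+B+2D,
\qquad
B=\frac{21SA\Lambda^2\iota}{\eta}+\frac{44S\Lambda^3\iota}{\lambda}.
\]
\end{lemma}

\begin{lemma}\label{lem:estimate}
With probability at least $1-n^2Ke^{-\iota}$, we have
$\sum_k\ell_k\le\sum_k\big((1+4\gamma)c_k+\xi\big)$ in every coordinate.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The events of Lemmas~\ref{lem:fast}, \ref{lem:omd} and~\ref{lem:estimate} hold
together except with probability
\[
(1+2nK+n^2K)e^{-\iota}\le4e^{2\Lambda-\iota}=\delta.
\]
None of them depends on a choice of comparator, so we may use the random point
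$u^\star$ from \eqref{eq:u}. The total cost of the learner is then at most
\[
\sumk\big(\inner{N_k}{c_k}+F_k\big)
\le\sumk\inner{u^\star}{(1+4\gamma)c_k+\xi}+B+2D+2D\iota.
\]
Since $1+4\gamma\le3$, $\|\bar q\|_1\le2H$ and $\inner{\bar q}{\xi}\le2D$, the
component $\bar q/K$ of $u^\star$ contributes at most $6H+2D$ to the sum. For the
other component, Lemma~\ref{lem:comparator} and \eqref{eq:opt} give
\[
\sumk\inner{\tq^\star}{(1+4\gamma)c_k+\xi}
\le\sumk J_k^{\pi^\star}(s_0)+4\eta\min\{D,\T\}K+4\lambda D\T K
+\frac{2D\T K}{H}.
\]
Now \eqref{eq:explicit} follows from $2/H\le16\lambda$,
$6H\le S\Lambda^3\iota/\lambda$ and $4D\le D\iota$. For the second statement,
substitute $\eta$ and $\lambda$, using $1/\min\{1/4,y\}\le4+1/y$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:omd}]
Lemma~\ref{lem:visits} with $t=1/(2m_k(x,a))$ gives $\E_k[e^{tN_k(x,a)}]\le2$. By
Markov's inequality, a union bound and \eqref{eq:split}, with probability at
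least $1-2nKe^{-\iota}$,
\begin{equation}\label{eq:count}
N_k(x,a)\le2\iota\,m_k(x,a)\le2\iota\,\gamma(x)w_k(x,a)
\qquad\text{for all }k\text{ and }(x,a).
\end{equation}
The rest of the argument is deterministic on this event.

\emph{Step 1: the OMD inequality.} First-order optimality of $q_{k+1}$ gives
\[
\inner{q_{k+1}-u}{\ell_k}\le
D_\psi(u,q_k)-D_\psi(u,q_{k+1})-D_\psi(q_{k+1},q_k),
\]
and that of $q_1$ gives $D_\psi(u,q_1)\le\psi(u)-\psi(q_1)$. Summing over $k$,
\begin{equation}\label{eq:omd}
\sumk\big(\inner{q_{k+1}}{\ell_k}+D_\psi(q_{k+1},q_k)\big)
\le\sumk\inner{u}{\ell_k}+\psi(u)-\psi(q_1).
\end{equation}
By \eqref{eq:sizes} and \eqref{eq:ratio} we have $q_1\le e^\Lambda u$, so
Lemma~\ref{lem:phi} yields
\begin{equation}\label{eq:penalty}
\psi(u)-\psi(q_1)\le6\iota\Big(\frac{2\Lambda n}{\eta}
+\frac{(\Lambda+6\Lambda^2)|\tS|}{\lambda}\Big).
\end{equation}

\emph{Step 2: splitting the divergence.} For $y\in\tS\cup\tG$, let
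$r_k(y)=q_{k+1}(y)/q_k(y)$. Put $\kappa(y)=1/\lambda$ for states and
$\kappa(y)=1/\eta$ for pairs. The Bregman divergence of $q\mapsto\ln(1/q(y))$
between $q_{k+1}$ and $q_k$ is $\chi(r_k(y))$, where
$\chi(r)=r-1-\ln r\ge\frac12(1-r)_+^2$. Apply this inequality to half of the
first sum in \eqref{eq:psi}, and apply Lemma~\ref{lem:phi} to the terms with
$\varphi$. This gives $D_\psi(q_{k+1},q_k)\ge Q_k+Q_k'$, where
\[
Q_k=3\iota\sum_{(x,a)}w_k(x,a)\big(1-r_k(x,a)\big)_+^2,\qquad
Q_k'=6\iota\sum_{y\in\tS\cup\tG}\kappa(y)\chi(r_k(y)).
\]

\emph{Step 3: the estimated costs.} Fix $k$ and $(x,a)$, drop them from the
notation, and let $Y=(1+\gamma)Nc$. The corresponding term of
$\inner{q_{k+1}}{(1+\gamma)\hatc_k}$ is $Yr$. By \eqref{eq:count}, $c\le1$ and
$\gamma\le1/2$, we have $Y^2\le\frac92\iota\gamma wNc$. Hence
\[
Yr+3\iota w(1-r)_+^2\ \ge\ Y-Y(1-r)_++3\iota w(1-r)_+^2
\ \ge\ Y-\frac{Y^2}{12\iota w}\ \ge\ Y-\frac38\gamma Nc\ \ge\ Nc.
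\]
Summing over the pairs,
\begin{equation}\label{eq:stability}
\inner{q_{k+1}}{(1+\gamma)\hatc_k}+Q_k\ge\inner{N_k}{c_k}.
\end{equation}

\emph{Step 4: the negative bias.} Let $z_k(y)=q_k(y)(\rho_k(y)-\rho_{k-1}(y))$.
Either $\rho_k(y)=\rho_{k-1}(y)$ or $\rho_k(y)=1/q_k(y)$, and in both cases
$z_k(y)=1-\rho_{k-1}(y)/\rho_k(y)\in[0,1]$. So by \eqref{eq:sizes} and
\eqref{eq:ratio},
\[
\sumk z_k(y)\le1+\sum_{k=2}^K\ln\frac{\rho_k(y)}{\rho_{k-1}(y)}\le1+\Lambda.
\]
The state part of $b_k(x,a)$ does not depend on $a$. Summing it against
$q_{k+1}(x,\cdot)$ therefore produces $q_{k+1}(x)$, and
\[
\inner{q_{k+1}}{b_k}=3\iota\sum_{y\in\tS\cup\tG}\kappa(y)z_k(y)r_k(y).
\]
For $z\in[0,1]$ and $r>0$, we have
$\frac{zr}2-\chi(r)=-\chi\big((1-\frac z2)r\big)-\ln(1-\frac z2)\le z$. Thus
\begin{equation}\label{eq:bonus}
\sumk\big(\inner{q_{k+1}}{b_k}-Q_k'\big)
\le6\iota(1+\Lambda)\Big(\frac n\eta+\frac{|\tS|}\lambda\Big).
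\end{equation}

\emph{Step 5: combining.} By \eqref{eq:sizes} and $\Lambda\ge2$, the right-hand
sides of \eqref{eq:penalty} and \eqref{eq:bonus} add up to
\[
6\iota\Big(\frac{(3\Lambda+1)n}{\eta}
+\frac{(6\Lambda^2+2\Lambda+1)|\tS|}{\lambda}\Big)\le B.
\]
Inserting Step~2, \eqref{eq:stability} and \eqref{eq:bonus} into \eqref{eq:omd}
gives
\[
\sumk\big(\inner{N_k}{c_k}+\inner{q_{k+1}}{\xi}\big)
\le\sumk\inner{u}{\ell_k}+B.
\]
It remains to note that $\sum_k\inner{q_k-q_{k+1}}{\xi}\le\inner{q_1}{\xi}\le2D$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:estimate}]
Fix $(x,a)$ and drop it from the notation. The sequence $V_k$ is nondecreasing,
$V_k$ is $\calF_k$-measurable, and $w_k/q_k\le V_k$. Fix a number $v>0$ and let
$t=c_k/(vq_k)$. If $V_k\le v$, then \eqref{eq:split} gives
$tm_k\le\gamma w_k/(vq_k)\le\gamma\le1/2$. In that case Lemma~\ref{lem:visits}
yields
\[
\E_k\big[e^{\hatc_k/v}\big]\le1+\frac{c_k/v}{1-\gamma}
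\le\exp\Big(\frac{(1+2\gamma)c_k}{v}\Big).
\]
By Lemma~\ref{lem:super}, with probability at least $1-e^{-\iota}$,
\[
\sumk\Ind\{V_k\le v\}\big(\hatc_k-(1+2\gamma)c_k\big)\le\iota v.
\]
The number $V_1$ is deterministic, and $V_1\le V_K\le nKV_1$ by \eqref{eq:ratio}.
Take a union bound over the $n$ pairs and over $v=2^jV_1$ with
$0\le j\le\lceil\log_2(nK)\rceil$. There are at most $nK$ such values, and one of
them lies in $[V_K,2V_K]$. So with probability at least $1-n^2Ke^{-\iota}$, every
pair satisfies
\[
\sumk\hatc_k\le(1+2\gamma)\sumk c_k+2\iota V_K.
\]
Multiply by $1+\gamma$. The lemma follows because
$(1+\gamma)(1+2\gamma)\le1+4\gamma$ and
$2(1+\gamma)\iota V_K\le3\iota V_K=\sum_kb_k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $N=S-1$, $\tau=D-1$, $\tau'=\max\{D,T\}-1$ and $\theta=(T-1)/\tau'$. Then
\[
1\le\tau\le\tau',\qquad0<\theta\le1,\qquad
\theta\tau=D_0-1,\qquad\theta\tau'=T-1.
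\]
We use two MDPs of the following form.
\begin{itemize}
\item The states are $s_0,s_1,\dots,s_N$, each with actions $1,\dots,A$.
\item Every action at $s_0$ has cost zero. It leads to each of $s_1,\dots,s_N$
with probability $\theta/N$, and to $g$ with probability $1-\theta$.
\item For $i\ge1$, action $a$ at $s_i$ leads to $g$ with probability $1/\tau_a$
and otherwise stays at $s_i$. Here $\tau_1\in\{\tau,\tau'\}$, and $\tau_a=\tau$
for $a\ge2$.
\end{itemize}
The diameter is $\max\{\tau,1+\theta\tau\}\le D$. Every policy is proper and has
hitting time at most $1+\theta\tau'=T$ from $s_0$.

In each environment below, the costs $c_k(s_i,a)$ are independent over $k,i,a$,
with means $\bar c(i,a)$. We lower bound the regret averaged over a random
environment and its costs. Some fixed cost sequence then attains at least this
average. By conditioning on her internal randomness, we may assume that the
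learner is deterministic.

Let $W_k(i,a)$ be the probability that the last action of episode $k$ is $a$,
given the learner's earlier observations and given that the episode enters
$s_i$. No cost is revealed during an episode, so $W_k(i,a)$ is the same function
of those observations in every environment on a given MDP. Also
$\sum_aW_k(i,a)=1$. Each play of $a$ at $s_i$ ends the episode with probability
$1/\tau_a$, so the conditional expected number of such plays is
$\tau_aW_k(i,a)$. The trajectory of episode $k$ is independent of $c_k$.
Comparing with the policy that minimizes $\tau_a\bar c(i,a)$ at each $s_i$, we get
\begin{equation}\label{eq:gaps}
\E[R_K]\ge\frac\theta N\sumk\sum_{i=1}^N\sum_{a=1}^A\E[W_k(i,a)]
\Big(\tau_a\bar c(i,a)-\min_{a'}\tau_{a'}\bar c(i,a')\Big).
\end{equation}

We use one standard information bound. Suppose two environments, with
expectations $\E$ and $\E'$, differ only in that the cost of one pair is
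Bernoulli with mean $\alpha$ in the first and $\beta$ in the second. Let $\nu$ be
the expected number of episodes in which this pair is played in the first. By
the chain rule, the relative entropy between the laws of the observations is at
most $\nu\,\mathrm{kl}(\alpha,\beta)\le\nu(\alpha-\beta)^2/(\beta(1-\beta))$. By
Pinsker's inequality, every $[0,1]$-valued function $W$ of the observations
satisfies
\begin{equation}\label{eq:pinsker}
\big|\E[W]-\E'[W]\big|\le\sqrt{\frac{\nu(\alpha-\beta)^2}{2\beta(1-\beta)}}.
\end{equation}

\paragraph{First construction}
Let $\tau_1=\tau'$, $\mu=\tau/(2\tau')\le1/2$, and
$\epsilon=\frac14\min\{1,\sqrt{N\tau'/(\theta\tau K)}\}$. Draw independent uniform
signs $\sigma_1,\dots,\sigma_N$. At $s_i$, action $1$ has Bernoulli cost with mean
$\mu(1+\sigma_i\epsilon)$, and every other action has cost $1/2$. The sum over $a$
in \eqref{eq:gaps} equals $\frac{\tau\epsilon}2\E[W_k(i,1)]$ if $\sigma_i=1$, and
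$\frac{\tau\epsilon}2\E[1-W_k(i,1)]$ if $\sigma_i=-1$.

Fix $i$ and all the other signs. Apply \eqref{eq:pinsker} with
$\alpha=\mu(1+\epsilon)$ and $\beta=\mu(1-\epsilon)$. Here $\nu\le\theta K/N$ and
$\beta(1-\beta)\ge\mu/4$. So the two values of $\E[W_k(i,1)]$ differ by at most
$\sqrt{8\mu\epsilon^2\theta K/N}\le1/2$. Averaged over $\sigma_i$, the sum over $a$
is therefore at least $\tau\epsilon/8$. The average regret is at least
\begin{equation}\label{eq:lb1}
\frac{\theta\tau K\epsilon}{8}
=\frac1{32}\min\Big\{(D_0-1)K,\ \sqrt{(D-1)(T-1)(S-1)K}\Big\}.
\end{equation}

\paragraph{Second construction}
Let $\tau_1=\tau$ and $\epsilon=\frac18\min\{1,\sqrt{NA/(\theta\tau K)}\}$. Draw
independent uniform actions $a_1^\star,\dots,a_N^\star$. At $s_i$, all costs are
Bernoulli, with mean $1/2-\epsilon$ for $a_i^\star$ and mean $1/2$ for the other
actions. The sum over $a$ in \eqref{eq:gaps} equals
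$\tau\epsilon\,\E[1-W_k(i,a_i^\star)]$.

Fix $i$ and all $a_j^\star$ with $j\ne i$. Let $\E^a$ refer to the environment
with $a_i^\star=a$, and $\E^0$ to the one in which all actions at $s_i$ have mean
$1/2$. Let $\nu_a$ be the expected number of episodes in which $(s_i,a)$ is played
under $\E^0$. The expected total number of steps at $s_i$ is $\theta\tau K/N$, so
$\sum_a\nu_a\le\theta\tau K/N$. By \eqref{eq:pinsker} with $\alpha=1/2$ and
$\beta=1/2-\epsilon$, and by Jensen's inequality,
\[
\frac1A\sum_a\E^a[W_k(i,a)]
\le\frac1A\sum_a\big(\E^0[W_k(i,a)]+2\epsilon\sqrt{\nu_a}\big)
\le\frac1A+2\epsilon\sqrt{\frac{\theta\tau K}{NA}}\le\frac34.
\]
So the average regret is at least
\begin{equation}\label{eq:lb2}
\frac{\theta\tau K\epsilon}{4}
=\frac1{32}\min\Big\{(D_0-1)K,\ \sqrt{(D_0-1)(S-1)AK}\Big\}.
\end{equation}

Since $y-1\ge y/2$ for $y\ge2$ and $32\sqrt8<100$, the bounds \eqref{eq:lb1} and
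\eqref{eq:lb2} are at least $\frac1{100}\min\{D_0K,\sqrt{DTSK}\}$ and
$\frac1{100}\min\{D_0K,\sqrt{D_0SAK}\}$, respectively. Choose the construction
with the larger bound, and use $\min\{x,y+z\}\le\min\{x,y\}+\min\{x,z\}$. \qed

\subsection{Proof of Corollary~\ref{cor:minimax}}

The lower bound is Theorem~\ref{thm:lower}. For the upper bound, let
$U=\sqrt{DTSK}+\sqrt{D_0SAK}$. If $D_0K\le U$, play $\pi^f$ in every episode.
Since $T^{\pi^f}(s_0)\le\min\{D,\T\}\le D_0$, the expected regret is at most
$D_0K$.

Now suppose $D_0K>U$. Then $D_0K>SA$, and $TK\ge D_0K>\sqrt{DTSK}$ gives $TK>DS$.
Hence $SA\le\sqrt{D_0SAK}$ and $D\le\sqrt{DTK}$. Run Algorithm~\ref{alg:main} with
$\delta=1/(4K^2)$. On the event of Theorem~\ref{thm:upper}, $R_K=\otil(U)$. Off
that event, we use $R_K\le\sum_kI_k$. From any point of an episode, the expected
remaining length is at most $2H+D$, so Lemma~\ref{lem:kac} gives
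$\E[I_k^2]\le2(2H+D)^2$. By the Cauchy--Schwarz inequality, the failure event
contributes at most
\[
\sqrt{\delta\cdot2K^2(2H+D)^2}\le2H+D\le3\sqrt{DTK}\le3U
\]
to the expected regret. \qed

\section{Concentration Inequalities}

Both lemmas are standard. The first is a discrete form of Khas'minskii's lemma.

\begin{lemma}\label{lem:kac}
Let $Z$ be the total number of visits of a finite time-homogeneous Markov chain
to a set $\mathcal U$. Suppose that the expectation of $Z$ is at most $m$ from
every starting state. Then, for every initial distribution, every integer
$j\ge1$ and every $0\le t<1/m$,
\[
\E[Z^j]\le j!\,m^{j-1}\E[Z],\qquad
\E[e^{tZ}]\le1+\frac{t\,\E[Z]}{1-tm}.
\]
\end{lemma}
\begin{proof}
Let $(y_i)$ be the chain, and let $Z_i$ count the visits from time $i$ onwards.
For $j\ge2$,
\[
Z^j\le j\sum_{l=1}^Zl^{j-1}=j\sum_i\Ind\{y_i\in\mathcal U\}Z_i^{j-1}.
\]
By the Markov property, $\E[Z^j]\le j\,\E[Z]\max_y\E[Z^{j-1}|y_1=y]$. The first
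claim follows by induction, and the second by summing the exponential series.
\end{proof}

\begin{lemma}\label{lem:super}
Let $X_k$ be $\calF_{k+1}$-measurable with $\E_k[e^{X_k}]\le1$ for $k\le K$. Then
$\sum_kX_k\le\iota$ with probability at least $1-e^{-\iota}$.
\end{lemma}
\begin{proof}
The tower rule gives $\E[\exp(\sum_kX_k)]\le1$. Apply Markov's inequality.
\end{proof}

\end{document}
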